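\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Ms}{\mathscr{M}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\newcommand{\topr}{\overset{p}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

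\title{\textbf{An Elementary Proof of the Chi-Bar-Square Limit for Kernel-Based Shape Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotonicity and convexity of an unknown function can be tested through the derivatives of a kernel ridge estimator on a finite grid. \citet{Sen2025} shows that, for strongly mixing data, the resulting one-sided Wald statistic has a chi-bar-square limit under the least-favorable null. We give a short, self-contained proof of this theorem, together with size control and consistency of the test. One second-moment lemma linearizes the estimator and shows that lag-window variance estimators converge. That convergence then yields asymptotic normality, through a differential equation for the characteristic function. No central limit theorem, ergodic theorem, or theorem on long-run covariance estimation is invoked. The proof also needs less: summable mixing coefficients replace polynomial decay of order greater than two, and the bandwidth may be $o(T^{1/2})$ instead of $o(T^{1/4})$.
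\end{abstract}

\section{Introduction}\label{sec:intro}

When is a dip in an estimated curve evidence against monotonicity? How much probability theory does the answer require if the curve lies in an infinite-dimensional space and the data are serially dependent? \citet{Sen2025} answers the first question for functions that are observed only through the payoffs they generate. The function is fitted by ridge regression in a \emph{reproducing kernel Hilbert space} (RKHS), and a Wald statistic measures how far its derivatives on a grid are from having the predicted signs. The main result, Theorem~4.7 of that paper, identifies the limit of the statistic as a chi-bar-square law when all the inequalities bind. The present paper concerns the second question.

The original proof draws on three substantial results. A central limit theorem for mixing sequences in Hilbert space \citep{MPU1997} is applied to pairs consisting of a function and a Hilbert--Schmidt operator. An ergodic theorem in Banach space gives convergence of the empirical moments, and a theorem of \citet{deJong2000} gives consistency of the long-run covariance estimator. Further arguments identify the limiting covariance operator and show that projection onto a cone is continuous in the metric. One could shorten this route by quoting a Hilbert-space covariance inequality and a scalar central limit theorem, but the linearization, the Gaussian limit, and the covariance estimate would still rest on three separate imported results.

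Our approach obtains all three from one elementary lemma. The lemma says that sums of bounded centered functions of the data, and sums of their lagged products, have variance of order $T$, uniformly in the lag. The first bound reduces the estimated derivatives to an average of vectors in $\R^n$. The second shows that every lag-window variance estimator of width $o(T^{1/2})$ converges. We use this last fact twice. With the Bartlett window, it justifies the studentization. With the rectangular window, it shows that the characteristic function of the normalized average nearly solves the differential equation of the Gaussian one. A two-sided matrix inequality then replaces the estimated metric in the Wald statistic by its limit. The only limit theory needed is L\'evy's continuity theorem, Slutsky's lemma, and the continuous mapping theorem.

The techniques are classical, and our contribution is to arrange them so that each does the work of several steps. The normality argument is that of \citet{Bolthausen1982}, which builds on \citet{Stein1972} and is close to the differential-equation method of \citet{Tikhomirov1980}. One of Bolthausen's error terms is the fluctuation of a rectangular lag-window estimator, and our bound on lagged products is a form of his estimate for it. The scalar covariance inequality is due to \citet{Ibragimov1962}, and the central limit theorem for bounded sequences with summable mixing coefficients can be found in \citet{IbragimovLinnik1971}. \citet{DehlingPhilipp1982} extend the covariance inequality to Hilbert space by means of Grothendieck's inequality. Since a variance is a positive form, we need only the easy positive definite case, which we prove in a few lines with the Gaussian signs of \citet{Rietz1974}; see also \citet{AlonNaor2006}.

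On the statistical side, the closest precursor is \citet{Hable2012a,Hable2012b}, who establishes asymptotic normality of regularized kernel estimators and consistency of a plug-in covariance matrix for independent data, using empirical process theory. The covariance estimator is that of \citet{NeweyWest1987}. Bandwidths beyond $T^{1/4}$ are familiar from \citet{Andrews1991} and \citet{deJongDavidson2000}, so our weaker conditions are an improvement on \citet{Sen2025} and not on that literature. The chi-bar-square law and the least-favorable configuration come from the theory of one-sided testing \citep{Kudo1963,Shapiro1988,Wolak1989}, and the cone identity behind them from \citet{Moreau1962}.

Section~\ref{sec:framework} sets up the estimator and the testing problem. Section~\ref{sec:inference} states the steps of the argument and the main theorem, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:prelim} and~\ref{app:proofs}. Appendix~\ref{app:functional}, which the test does not need, recovers the function-space limit theorem of the original paper.

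\section{General framework}\label{sec:framework}

\paragraph{Notation.}
Throughout, $\Hs$ is a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and $(f\otimes g)u:=\langle u,g\rangle f$. Self-adjoint operators are ordered as quadratic forms. The penalty $\lambda>0$ and the grid size $n$ are fixed, limits are taken as $T\to\infty$, and we mostly omit these three symbols from subscripts. We write $\bar X:=T^{-1}\sum_{t=1}^TX_t$, and $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on the sample size or on any time index.

\subsection{Population and empirical problems}

At date $t$ we observe $\zeta_t=(\psi_t,Y_t)\in\Hs\times\R$. Here $Y_t$ is the target payoff, and $\langle f,\psi_t\rangle$ is the payoff generated by a candidate $f\in\Hs$. For $m\ge0$, the \emph{strong mixing coefficient} is
\[
\alpha(m):=\sup\bigl\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:
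A\in\sigma(\zeta_t:t\le0),\ B\in\sigma(\zeta_t:t\ge m)\bigr\}.
\]

\begin{assumption}[Boundedness]\label{as:bounded}
The variables $\|\psi_t\|$ and $|Y_t|$ are almost surely bounded by a constant.
\end{assumption}

\begin{assumption}[Stationarity]\label{as:stationary}
The law of $(\zeta_t)_{t\in\Z}$ is invariant under time shifts.
\end{assumption}

\begin{assumption}[Summable mixing coefficients]\label{as:mixing}
$\sum_{m\ge0}\alpha(m)<\infty$.
\end{assumption}

\noindent These assumptions are in force for the rest of the paper. The first two are those of \citet{Sen2025}. The third follows from the condition imposed there, namely $\alpha(m)\le cm^{-\gamma}$ for some $\gamma>2$.

Set $A_t:=\psi_t\otimes\psi_t+\lambda I$, $\Sigma_\lambda:=\E A_0$, and $\widehat\Sigma_\lambda:=\bar A$. Both $\Sigma_\lambda$ and $\widehat\Sigma_\lambda$ are self-adjoint and at least $\lambda I$, so their inverses have norm at most $1/\lambda$. The \emph{regularized target} and the \emph{ridge estimator} are
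\begin{equation}\label{eq:ridge}
h:=\Sigma_\lambda^{-1}\E[Y_0\psi_0],
\qquad
\widehat h:=\widehat\Sigma_\lambda^{-1}\,\frac1T\sum_{t=1}^TY_t\psi_t .
\end{equation}

\subsection{Finite-grid restrictions and scores}

Fix any $\phi_1,\dots,\phi_n\in\Hs$, and put
\[
\bs\theta:=\bigl[\langle\phi_j,h\rangle\bigr]_{j=1}^n,
\qquad
\widehat{\bs\theta}:=\bigl[\langle\phi_j,\widehat h\rangle\bigr]_{j=1}^n .
\]
The null hypothesis is $\bs\theta\in\R^n_+$. In shape testing, $\Hs$ is an RKHS of smooth functions and $\phi_j$ represents a signed derivative at the $j$th grid point, so that $\langle\phi_j,f\rangle=\varsigma D^{\bs\beta}f(\bs\xi_j)$ with $\varsigma\in\{-1,1\}$. The proof does not use this form.

Define the residual terms and the regularized directions by
\[
F_t:=Y_t\psi_t-A_th,\qquad
\widehat F_t:=Y_t\psi_t-A_t\widehat h,\qquad
u_j:=\Sigma_\lambda^{-1}\phi_j,\qquad
\widehat u_j:=\widehat\Sigma_\lambda^{-1}\phi_j .
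\]
The population and feasible \emph{grid scores} are $\bs g_t:=[\langle u_j,F_t\rangle]_{j=1}^n$ and $\widehat{\bs g}_t:=[\langle\widehat u_j,\widehat F_t\rangle]_{j=1}^n$. The long-run covariance matrix and its Bartlett estimator with integer bandwidth $L_T$ are
\begin{equation}\label{eq:Omega}
\bs\Omega:=\sum_{\ell\in\Z}\E[\bs g_0\bs g_\ell^\top],
\qquad
\widehat{\bs\Omega}:=\frac1T\sum_{s,t=1}^T
\Bigl(1-\frac{|s-t|}{L_T+1}\Bigr)_{+}\widehat{\bs g}_s\widehat{\bs g}_t^\top .
\end{equation}
Both matrices are symmetric. Since $F_t$ is bounded and centered, the series converges absolutely by Lemma~\ref{lem:cov}. These are exactly the matrices used by \citet{Sen2025}.\footnote{In that paper, $F_t$ is $Y_t\psi_t-(\psi_t\otimes\psi_t)h$ minus its expectation, and $\widehat F_t$ is $Y_t\psi_t-(\psi_t\otimes\psi_t)\widehat h$ minus its sample mean. By \eqref{eq:ridge}, the subtracted terms equal $\lambda h$ and $\lambda\widehat h$, which gives our expressions. We include the sign $\varsigma$ in the scores, and it cancels in \eqref{eq:Omega}.}

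\section{Statistical inference for shape properties}\label{sec:inference}

We first reduce the estimator to an average, then find the limit of that average and of its estimated covariance, and finally pass to the Wald statistic.

\subsection{Linearization of the estimator}

Call $(X_t)$ a \emph{bounded score} if $X_t=f(\zeta_t)$ for a fixed measurable map $f$ into a separable real Hilbert space, $\E X_t=0$, and $\|X_t\|$ is almost surely bounded by a constant. The sequences $(F_t)$ and $(\bs g_t)$ are examples.

\begin{lemma}[Second-moment bounds]\label{lem:moments}
For every bounded score $(X_t)$, there is a constant $C$ such that the following hold for all $N\ge1$.
\begin{enumerate}
\item $\E\bigl\|\sum_{t=1}^NX_t\bigr\|^2\le CN$.
\item If $X_t$ is real, then $\Var\bigl(\sum_{t=1}^NX_tX_{t+\ell}\bigr)\le CN$ for every $\ell\ge0$.
\end{enumerate}
\end{lemma}

\noindent The errors $\widehat h-h$ and $\widehat u_j-u_j$ are both obtained by applying $\widehat\Sigma_\lambda^{-1}$ to the average of a bounded score. Part~1 therefore controls them, without any convergence statement for operators.

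\begin{proposition}[Reduction to the grid scores]\label{prop:linear}
We have
\[
\widehat{\bs\theta}-\bs\theta=\bar{\bs g}+O_p(T^{-1}),
\qquad
\max_{1\le t\le T}\|\widehat{\bs g}_t-\bs g_t\|=O_p(T^{-1/2}).
\]
\end{proposition}

\subsection{Long-run covariance and Gaussian limit}

A \emph{lag window} is a family of weights $w_T(\ell)\in[0,1]$, $\ell\ge0$, such that $w_T(\ell)\to1$ for each fixed $\ell$, and $w_T(\ell)=0$ for all $\ell>m_T$, where $m_T=o(T^{1/2})$.

\begin{proposition}[Lag windows and normality]\label{prop:scalar}
Let $(X_t)$ be a real bounded score, and let $\sigma^2:=\sum_{\ell\in\Z}\E[X_0X_\ell]$.
\begin{enumerate}
\item For every lag window, $Q_T:=T^{-1}\sum_{s,t=1}^Tw_T(|s-t|)X_sX_t\to\sigma^2$ in $L^2$.
\item $\E\exp(i\sqrt T\,\bar X)\to\exp(-\sigma^2/2)$.
\end{enumerate}
\end{proposition}

\noindent Part~2 is deduced from Part~1 with a rectangular window. Applying both parts to linear combinations of the grid scores gives the two inputs of the test.

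\begin{corollary}[Gaussian limit and feasible covariance]\label{cor:inputs}
If $L_T\to\infty$ and $L_T=o(T^{1/2})$, then
\[
\sqrt T\,(\widehat{\bs\theta}-\bs\theta)\tod\mathcal N_n(\bs0,\bs\Omega),
\qquad
\widehat{\bs\Omega}\topr\bs\Omega .
\]
\end{corollary}

\subsection{Cone null and one-sided Wald statistic}

The test statistic is
\begin{equation}\label{eq:Wald}
W_T:=\min_{\bs y\in\R^n_+}
T\,(\widehat{\bs\theta}-\bs y)^\top\widehat{\bs\Omega}^{-1}(\widehat{\bs\theta}-\bs y).
\end{equation}
It may be given any value when $\widehat{\bs\Omega}$ is not positive definite.

\begin{definition}[Chi-bar-square distribution]\label{def:chibar}
For $\bs V>0$, equip $\R^n$ with the inner product $\bs x^\top\bs V^{-1}\bs y$ and its norm $\|\cdot\|_{\bs V^{-1}}$. For a closed convex cone $\Ms$, we write $\bar\chi^2(\bs V,\Ms)$ for the law of
\[
\|\bs Z\|_{\bs V^{-1}}^2-\min_{\bs y\in\Ms}\|\bs Z-\bs y\|_{\bs V^{-1}}^2,
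\qquad \bs Z\sim\mathcal N_n(\bs0,\bs V),
\]
and $\Ms^\circ:=\{\bs x:\bs x^\top\bs V^{-1}\bs y\le0\text{ for all }\bs y\in\Ms\}$ for the polar cone.
\end{definition}

\begin{theorem}[One-sided Wald statistic]\label{thm:main}
Suppose that Assumptions~\ref{as:bounded}--\ref{as:mixing} hold, that $L_T\to\infty$ with $L_T=o(T^{1/2})$, and that $\bs\Omega>0$. Let $W\sim\bar\chi^2(\bs\Omega,(\R^n_+)^\circ)$.
\begin{enumerate}
\item If $\bs\theta=\bs0$, then $W_T\tod W$.
\item If $\bs\theta\in\R^n_+$, then $\limsup_{T}\Pr(W_T>c)\le\Pr(W>c)$ at every continuity point $c$ of the law of $W$.
\item If $\bs\theta\notin\R^n_+$, then $W_T/T\topr\min_{\bs y\in\R^n_+}\|\bs\theta-\bs y\|^2_{\bs\Omega^{-1}}>0$. In particular, $\Pr(W_T>c)\to1$ for every finite $c$.
\end{enumerate}
\end{theorem}

\noindent Part~1 contains Theorem~4.7 of \citet{Sen2025}, which assumes $\alpha(m)\le cm^{-\gamma}$ with $\gamma>2$ and $L_T=o(T^{1/4})$. Parts~2 and~3 contain Propositions~4.8 and~4.9 of that paper.\footnote{The finite-sample bounds in Section~3 of \citet{Sen2025} rest on a different dependence condition and play no part in the test. We do not treat them.} The proofs for this section are in Appendix~\ref{app:proofs}.

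\subsection{Discussion}

The table shows what takes the place of each ingredient of the original argument. Everything in the last column is proved below.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.19\textwidth}p{0.38\textwidth}p{0.36\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{Sen2025}} & \textbf{Present paper}\\
\midrule
Linearization & Ergodic and central limit theorems for function- and operator-valued averages & Lemma~\ref{lem:moments}(1) and Cauchy--Schwarz\\
Covariance & Theorem of \citet{deJong2000} & Lemma~\ref{lem:moments}(2), summed over lags\\
Normality & Theorem of \citet{MPU1997} and identification of its covariance & The covariance step again, with a Taylor expansion\\
Estimated metric & Joint continuity of cone projections, by a subsequence argument & One matrix inequality\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

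For a fixed penalty and a finite grid, the validity of the kernel-based shape test is a matter of second moments. The infinite dimension of the function space enters through one variance bound, and the calculation that justifies the estimated covariance also supplies the Gaussian limit. As in the original theorem, the hypothesis concerns the regularized target. Letting the penalty vanish or the grid grow with the sample would require tracking constants that we have held fixed.

\appendix

\section{Technical preliminaries}\label{app:prelim}

Mixing enters only through the following form of the inequality of \citet{Ibragimov1962}.

\begin{lemma}[Covariance inequality]\label{lem:cov}
Let $U$ and $V$ be complex random variables of modulus at most one. If $U$ is a function of $(\zeta_t)_{t\le s}$ and $V$ is a function of $(\zeta_t)_{t\ge s+m}$, where $m\ge0$, then $|\E[UV]-\E U\,\E V|\le16\,\alpha(m)$.
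\end{lemma}

\begin{proof}
If $U$ and $V$ take values in $[0,1]$, the difference equals
\[
\int_0^1\!\!\int_0^1\bigl\{\Pr(U>x,V>y)-\Pr(U>x)\Pr(V>y)\bigr\}\,dx\,dy,
\]
whose modulus is at most $\alpha(m)$. In general, split the real and imaginary parts of $U$ and $V$ into positive and negative parts, which gives sixteen such terms.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}}\label{app:proofs}

\subsection{Second moments and linearization}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By scaling, assume $\|X_t\|\le1$, and set $a:=\sum_{k\ge0}\alpha(k)$. Every bounded stationary real sequence $(V_t)$ satisfies
\begin{equation}\label{eq:varsum}
\Var\Bigl(\sum_{t=1}^NV_t\Bigr)\le2N\sum_{k\ge0}|\Cov(V_0,V_k)| .
\end{equation}

\emph{1.} By monotone convergence over the coordinates in an orthonormal basis, it suffices to treat $X_t\in\R^d$ with a constant that does not depend on $d$. Let $G\sim\mathcal N_d(\bs0,I)$ be independent of the data. Write $\E_G$ for integration over $G$ and $\E$ for integration over the data, and put
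\[
B_t:=\|X_t\|\sign\langle G,X_t\rangle,
\qquad
B:=\sum_{t=1}^N(B_t-\E B_t).
\]
Splitting $G$ into its independent components along and orthogonal to $X_t$ gives $\E_G[GB_t]=\sqrt{2/\pi}\,X_t$. Since $\E X_t=0$, Fubini's theorem yields $\E_G[GB]=\sqrt{2/\pi}\sum_{t=1}^NX_t$. The coordinates of $G$ are orthonormal in $L^2$, so $\|\E_G[GB]\|^2\le\E_G[B^2]$ by Bessel's inequality. Hence
\begin{equation}\label{eq:signs}
\E\Bigl\|\sum_{t=1}^NX_t\Bigr\|^2\le\frac\pi2\,\E_G\,\E[B^2].
\end{equation}
For fixed $G$, the variable $B_t$ is a fixed real function of $\zeta_t$, bounded by one. Thus \eqref{eq:varsum} and Lemma~\ref{lem:cov} give $\E[B^2]\le32aN$.

\emph{2.} Take $V_t:=X_tX_{t+\ell}$. If $k\ge\ell$, Lemma~\ref{lem:cov} gives $|\Cov(V_0,V_k)|\le16\alpha(k-\ell)$. If $0\le k<\ell$, we separate the centered factor $X_0$ from the others and obtain
\[
|\E[V_0V_k]|=|\E[X_0\cdot X_kX_\ell X_{k+\ell}]|\le16\alpha(k),
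\qquad
(\E V_0)^2\le|\E[X_0X_\ell]|\le16\alpha(k).
\]
The series in \eqref{eq:varsum} is therefore at most $48a$, whatever the value of $\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The definitions give
\begin{equation}\label{eq:exact}
\widehat h-h=\widehat\Sigma_\lambda^{-1}\bar F,
\qquad
\widehat u_j-u_j=\widehat\Sigma_\lambda^{-1}\,\frac1T\sum_{t=1}^T(\phi_j-A_tu_j).
\end{equation}
Both $F_t$ and $\phi_j-A_tu_j$ are bounded scores, and $\|\widehat\Sigma_\lambda^{-1}\|_\op\le1/\lambda$. By Lemma~\ref{lem:moments}(1), the norms of $\bar F$, $\widehat h-h$, and $\widehat u_j-u_j$ are all $O_p(T^{-1/2})$. Since $\widehat\Sigma_\lambda^{-1}$ is self-adjoint,
\[
\widehat\theta_j-\theta_j=\langle\widehat u_j,\bar F\rangle
=\bar g_j+\langle\widehat u_j-u_j,\bar F\rangle=\bar g_j+O_p(T^{-1}).
\]
The second claim follows from
\[
\widehat g_{t,j}-g_{t,j}
=\langle\widehat u_j-u_j,F_t\rangle-\langle\widehat u_j,A_t(\widehat h-h)\rangle,
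\]
because $\|F_t\|$, $\|A_t\|_\op$, and $\|\widehat u_j\|$ are bounded by constants.
\end{proof}

\subsection{Long-run covariance and Gaussian limit}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
\emph{1.} For large $T$ we have $m_T<T$, and grouping the terms by lag gives
\[
Q_T=\sum_{|\ell|\le m_T}w_T(|\ell|)\,\frac1T\sum_{t=1}^{T-|\ell|}X_tX_{t+|\ell|}.
\]
By Lemma~\ref{lem:moments}(2) and the triangle inequality in $L^2$, $\Var(Q_T)^{1/2}\lesssim(2m_T+1)/\sqrt T\to0$. Moreover, $|\E[X_0X_\ell]|\lesssim\alpha(|\ell|)$, so dominated convergence gives
\[
\E Q_T=\sum_{|\ell|\le m_T}w_T(|\ell|)\Bigl(1-\frac{|\ell|}T\Bigr)\E[X_0X_\ell]\longrightarrow\sigma^2 .
\]

\emph{2.} We follow \citet{Bolthausen1982}. As $\alpha$ is nonincreasing and summable, $k\alpha(k)\to0$. Hence $\sqrt T\alpha(\lceil\varepsilon\sqrt T\rceil)\to0$ for every $\varepsilon>0$. Letting $\varepsilon$ decrease to zero slowly enough, we obtain integers $m=m_T\to\infty$ with
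\begin{equation}\label{eq:m}
\sqrt T\,\alpha(m)+m/\sqrt T\longrightarrow0 .
\end{equation}
(Under the original mixing rate, $m=\lceil T^{1/4}\rceil$ will do.) Put
\[
S:=\frac1{\sqrt T}\sum_{s=1}^TX_s,
\qquad
N_t:=\frac1{\sqrt T}\sum_{\substack{1\le s\le T\\|s-t|\le m}}X_s,
\qquad
\varphi_T(z):=\E e^{izS}.
\]
Then $T^{-1/2}\sum_{t=1}^TX_tN_t$ is the estimator $Q_T$ of Part~1 for the window $w_T(\ell)=\mathbf 1\{\ell\le m\}$.

Let $0\le z\le1$; all the bounds below are uniform in $z$ and $t$. The inequality $|e^{-ix}-1+ix|\le x^2/2$ gives
\begin{equation}\label{eq:taylor}
e^{izS}=izN_te^{izS}+e^{iz(S-N_t)}+\rho_t,
\qquad
\E|\rho_t|\le\tfrac12\E[N_t^2]\lesssim m/T,
\end{equation}
where the last bound is Lemma~\ref{lem:moments}(1). The middle term factors as $e^{iz(S-N_t)}=UV$, where $|U|=|V|=1$, $U$ involves only dates before $t-m$, and $V$ only dates after $t+m$. Two applications of Lemma~\ref{lem:cov}, together with $\E X_t=0$, give
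\[
\E[UX_tV]=\E[U]\,\E[X_tV]+O(\alpha(m))=O(\alpha(m)).
\]
Multiplying \eqref{eq:taylor} by $iX_t/\sqrt T$, taking expectations, and summing over $t$, we find
\[
\varphi_T'(z)=i\,\E[Se^{izS}]
=-z\,\E[Q_Te^{izS}]+O\bigl(\sqrt T\,\alpha(m)+m/\sqrt T\bigr)
=-\sigma^2z\,\varphi_T(z)+o(1),
\]
by Part~1 and \eqref{eq:m}. Since $\varphi_T(0)=1$, it follows that
\[
e^{\sigma^2/2}\varphi_T(1)-1
=\int_0^1e^{\sigma^2z^2/2}\bigl\{\varphi_T'(z)+\sigma^2z\,\varphi_T(z)\bigr\}\,dz\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inputs}]
For each $\bs v\in\R^n$, apply Proposition~\ref{prop:scalar} to $X_t=\bs v^\top\bs g_t$, for which $\sigma^2=\bs v^\top\bs\Omega\bs v$. Part~2 and L\'evy's continuity theorem give $\sqrt T\,\bar{\bs g}\tod\mathcal N_n(\bs0,\bs\Omega)$, and Proposition~\ref{prop:linear} transfers this limit to $\sqrt T(\widehat{\bs\theta}-\bs\theta)$.

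Let $\widetilde{\bs\Omega}$ be the Bartlett estimator in \eqref{eq:Omega} with $\bs g_t$ in place of $\widehat{\bs g}_t$. Part~1 gives $\bs v^\top\widetilde{\bs\Omega}\bs v\topr\bs v^\top\bs\Omega\bs v$ for every $\bs v$, so $\widetilde{\bs\Omega}\topr\bs\Omega$ by polarization. The double sum in \eqref{eq:Omega} has at most $T(2L_T+1)$ nonzero terms. By Proposition~\ref{prop:linear} and boundedness of $\bs g_t$, passing to the feasible scores changes these terms by $O_p(T^{-1/2})$, uniformly in $s$ and $t$. Thus $\widehat{\bs\Omega}-\widetilde{\bs\Omega}=O_p(L_T/\sqrt T)=o_p(1)$.
\end{proof}

\subsection{One-sided Wald limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, inner products and norms of vectors refer to $\bs\Omega^{-1}$. Let $D(\bs x):=\min_{\bs y\in\R^n_+}\|\bs x-\bs y\|^2$. As the squared distance to a closed cone, $D$ is continuous, vanishes only on the cone, and satisfies $D(r\bs x)=r^2D(\bs x)$ for $r>0$.

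\emph{Step 1: the limit law.} Let $\bs p$ be the point of $\R^n_+$ nearest to $\bs x$, and set $\bs q:=\bs x-\bs p$. The first-order conditions in the directions $\bs y\in\R^n_+$ and $\pm\bs p$ give $\bs q\in(\R^n_+)^\circ$ and $\langle\bs p,\bs q\rangle=0$. Hence, for every $\bs y\in(\R^n_+)^\circ$,
\[
\|\bs x-\bs y\|^2=\|\bs p\|^2+\|\bs q-\bs y\|^2-2\langle\bs p,\bs y\rangle\ge\|\bs p\|^2,
\]
with equality at $\bs y=\bs q$. It follows that $D(\bs x)=\|\bs x\|^2-\|\bs p\|^2=\|\bs x\|^2-\min_{\bs y\in(\R^n_+)^\circ}\|\bs x-\bs y\|^2$. By Definition~\ref{def:chibar}, Corollary~\ref{cor:inputs}, and the continuous mapping theorem,
\begin{equation}\label{eq:Dlimit}
D\bigl(\sqrt T(\widehat{\bs\theta}-\bs\theta)\bigr)\tod W .
\end{equation}

\emph{Step 2: the estimated metric.} Since $\widehat{\bs\Omega}\topr\bs\Omega>0$, the matrix $\widehat{\bs\Omega}$ is positive definite with probability tending to one, and $\eta_T:=\|\bs\Omega^{1/2}\widehat{\bs\Omega}^{-1}\bs\Omega^{1/2}-I\|_\op\topr0$, where the operator norm is Euclidean. By the definition of $\eta_T$,
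\[
(1-\eta_T)\,\bs\Omega^{-1}\le\widehat{\bs\Omega}^{-1}\le(1+\eta_T)\,\bs\Omega^{-1}.
\]
Inserting this into \eqref{eq:Wald} shows that, with probability tending to one,
\begin{equation}\label{eq:sandwich}
(1-\eta_T)\,D(\sqrt T\,\widehat{\bs\theta})\le W_T\le(1+\eta_T)\,D(\sqrt T\,\widehat{\bs\theta}).
\end{equation}

\emph{Step 3: the three cases.} If $\bs\theta=\bs0$, then \eqref{eq:Dlimit}, \eqref{eq:sandwich}, and Slutsky's lemma prove Part~1. If $\bs\theta\in\R^n_+$, then $D(\sqrt T\,\widehat{\bs\theta})\le D(\sqrt T(\widehat{\bs\theta}-\bs\theta))$ because $\R^n_+$ is closed under addition. The upper bound in \eqref{eq:sandwich} and \eqref{eq:Dlimit} then prove Part~2. Finally, $D(\sqrt T\,\widehat{\bs\theta})/T=D(\widehat{\bs\theta})\topr D(\bs\theta)$, which is positive if $\bs\theta\notin\R^n_+$. Together with \eqref{eq:sandwich}, this proves Part~3.
\end{proof}

\section{Additional results}\label{app:functional}

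The original proof passes through a limit theorem for the whole function $\widehat h$ \citep[Theorem~4.3]{Sen2025}. We did not need it, but it follows from the same estimates.

\begin{corollary}[Limit of the estimator in $\Hs$]
Let $\mathcal Q:=\sum_{\ell\in\Z}\E[F_0\otimes F_\ell]$. Then $\widehat h\to h$ almost surely, and $\sqrt T(\widehat h-h)\tod\mathcal N_\Hs(0,\Sigma_\lambda^{-1}\mathcal Q\,\Sigma_\lambda^{-1})$.
\end{corollary}

\begin{proof}
The series for $\mathcal Q$ converges in operator norm by Lemma~\ref{lem:cov}. Since $\E\|\bar F\|^2\lesssim1/T$, we have $\bar F\to0$ almost surely along $T=k^2$. As $F_t$ is bounded, $\bar F$ changes by $O(1/k)$ between consecutive squares. The first claim now follows from \eqref{eq:exact}.

Let $P_d$ be the orthogonal projection that removes the first $d$ coordinates in an orthonormal basis of $\Hs$. Apply \eqref{eq:signs} and \eqref{eq:varsum} to $X_t=P_dF_t$, bounding each covariance of $(B_t)$ both by Lemma~\ref{lem:cov} and by $\E[B_0^2]\le\E\|P_dF_0\|^2$. This gives
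\[
\sup_T\E\|P_d\sqrt T\,\bar F\|^2\lesssim\sum_{k\ge0}\min\bigl\{\alpha(k),\,\E\|P_dF_0\|^2\bigr\},
\]
with a constant independent of $d$. The right side is finite for $d=0$ and tends to zero as $d\to\infty$ by dominated convergence. Thus $(\sqrt T\,\bar F)$ is tight in $\Hs$, by Markov's inequality and the relative compactness of bounded sets with uniformly small tails. Proposition~\ref{prop:scalar}(2), applied to $\langle v,F_t\rangle$ for $v\in\Hs$, identifies every limit point as $\mathcal N_\Hs(0,\mathcal Q)$. Finally, $A_t-\Sigma_\lambda$ is a bounded score in the space of Hilbert--Schmidt operators, so Lemma~\ref{lem:moments}(1) gives
\[
\|\widehat\Sigma_\lambda^{-1}-\Sigma_\lambda^{-1}\|_\op\le\lambda^{-2}\|\widehat\Sigma_\lambda-\Sigma_\lambda\|_\op\topr0 .
\]
The second claim follows from \eqref{eq:exact} and Slutsky's lemma.
\end{proof}

\end{document}
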